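\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NC}{\mathcal{N}_{\KK}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}

\title{Bias amplification in multiplier-driven stochastic approximation\\ for CVaR-based variational inequalities}
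\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a variational inequality (VI) is defined by the conditional value-at-risk (CVaR) of uncertain costs, stochastic approximation with a bounded number of samples per iteration works with a biased estimate of the map. We ask how much accuracy is lost when the constraints are enforced by multipliers rather than by projection. For a $c_F$-strongly monotone, $L$-Lipschitz map and a bias of size $B$, the projected scheme has asymptotic error at most $B/c_F$. We show that, for affine constraints and small bias, the worst-case error of the multiplier-driven scheme is larger by a factor of exact order $\log^{1/2+\theta/\pi}(2+L/\sigma)$. Here $\cos\theta=c_F/L$ and $\sigma$ is the smallest singular value of the active constraints. The upper bound is dimension-free, holds for nonlinear maps, and has a counterpart for general convex constraints. The lower bound is attained, with probability one and for every sample size, by a CVaR-based VI with a single Bernoulli uncertainty. Averaging the iterates removes the amplification.
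\end{abstract}

\section{Introduction}
Equilibria of risk-averse agents, such as drivers who compare routes by the conditional value-at-risk (CVaR) of their travel times, solve variational inequalities (VIs) in which each component of the map is a CVaR. Verbree and Cherukuri~\cite{VC20} proposed stochastic approximation (SA) schemes for these problems. One projects each iterate onto the feasible set. Another, the multiplier-driven algorithm, avoids this projection by updating Lagrange multipliers. Both use the empirical CVaR, which is biased, so with a bounded sample size they only reach a neighborhood of the solution.

The two schemes are fed the same bias. Do they reach the same accuracy? We show that they do not, and we determine the worst-case gap. The multipliers can accumulate the bias over many time scales and release it in a burst. The height of the burst is a power of the logarithm of the conditioning of the constraints, and the power depends on the map.

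\subsubsection*{Literature review}
For the multiplier-driven algorithm with affine constraints and bounded iterates,~\cite{VC20} states an error bound of order $\sqrt B$ under a bias $B$. This leads to sample sizes of order $\epsilon^{-4}$ for accuracy $\epsilon$. The sequel~\cite{VC22} treats the projected algorithm with bounded sample sizes as well.

Robustness of primal-dual dynamics is usually studied through input-to-state stability. This property is established in~\cite{CMLC18} for equality-constrained optimization and in~\cite{Yin26} for a class of quadratic games. Disturbances of strongly convex-concave problems are treated in~\cite{VaC26}, and biased stochastic recursions in~\cite{PSM26}. Such estimates bound the whole state. A constant bias can move the multipliers by $B/\sigma$, where $\sigma$ is the smallest singular value of the constraints, so no bound on the whole primal-dual state can have a gain below $1/\sigma$.

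Logarithmic factors are known in related settings. The worst-case path length of gradient flow on a quadratic grows like the square root of the logarithm of the condition number~\cite{GBR21}. The last iterate of the subgradient method loses a logarithm~\cite{SZ13,HLPR19}. Growth between $\sqrt{\log}$ and $\log$ occurs in the functional calculus of linear analytic semigroups~\cite{Sch16}. Our example pairs a geometric diagonal matrix with a Toeplitz matrix whose symbol has a jump, an idea that comes from McIntosh's counterexample to Kato's square root problem~\cite{McI72}. We are not aware of an earlier polylogarithmic bound on the primal error of perturbed primal-dual dynamics for VIs.

\subsubsection*{Statement of Contributions}
Let the map be $c_F$-strongly monotone and $L$-Lipschitz, and let $\theta=\arccos(c_F/L)$. Our first contribution bounds the asymptotic error of the multiplier-driven algorithm by a multiple of $B/c_F$ times a logarithm raised to the power $\frac12+\frac\theta\pi$. The bound covers nonlinear maps and nonlinear convex constraints, and its constant depends only on $L/c_F$. For affine constraints with linearly independent active gradients, we prove that the iterates are bounded and that, for large sample sizes, the logarithm is $\log(2+L/\sigma)$. Under strict complementarity it can also be replaced by the number of active constraints. Our second contribution is a CVaR-based VI that attains these bounds. Together, the results give the worst-case sample size up to a constant factor.

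\subsubsection*{Organization}
Section~\ref{sec:prelim} collects background, and Section~\ref{sec:problem} states the problem. The upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $[x]_+$ for the componentwise positive part, and $\Pi_\HH$ for the projection onto a closed convex set $\HH$. The normal cone to a convex set $\KK$ at $\nu$ is $\NC(\nu)$. The imaginary unit is $\ii$, and $(a)_i:=a(a+1)\cdots(a+i-1)$.

\subsection{Variational inequalities and the primal-dual operator}
Given a continuous $F:\real^n\to\real^n$, the problem $\VI(F,\HH)$ asks for $h^*\in\HH$ with $(h-h^*)^\top F(h^*)\ge0$ for all $h\in\HH$. We take
\[
\HH=\{h \mid q(h)\le 0,\ l(h)=0\},
\]
where $q:\real^n\to\real^{n_q}$ has convex, continuously differentiable components and $l:\real^n\to\real^{n_l}$ is affine. Set $g=(q,l)$ and $\KK=\real^{n_q}_{\ge0}\times\real^{n_l}$. For $\nu=(\lambda,\mu)\in\KK$ and $z=(h,\nu)$, define
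\[
T(z):=\big(F(h)+Dg(h)^\top\nu,\ -g(h)+\NC(\nu)\big).
\]
The Karush-Kuhn-Tucker (KKT) points $z^*=(h^*,\nu^*)$ are the zeros of $T$, and their first components solve the VI. The linear independence constraint qualification (LICQ) holds if the gradients of the constraints active at $h^*$, equalities included, are linearly independent. Strict complementarity holds if every active inequality has a positive multiplier.

The map $F$ is $c_F$-strongly monotone if $(F(h)-F(\tilde h))^\top(h-\tilde h)\ge c_F\norm{h-\tilde h}^2$ for all $h,\tilde h$. Since $\nu^\top g$ is convex for $\nu\in\KK$, this implies
\begin{equation}\label{eq:mono}
(v-\tilde v)^\top(z-\tilde z)\ge c_F\norm{h-\tilde h}^2\qquad\text{for } v\in T(z),\ \tilde v\in T(\tilde z).
\end{equation}
A continuous, strongly monotone VI on a nonempty closed convex set has exactly one solution~\cite[Theorem 2.3.3]{FP03}. Hence, for every $\bar z$ and $\tau>0$, there is a unique $\zeta$ with $\bar z\in\zeta+\tau T(\zeta)$, called the resolvent of $\bar z$.

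\subsection{Conditional Value-at-Risk}
For $\alpha\in(0,1)$, let $\CVaR_\alpha[Z]=\inf_{t}\{t+\alpha^{-1}\E[Z-t]_+\}$. The estimator $\widehat{\CVaR}{}^N_\alpha[Z]$ is the CVaR of the empirical distribution of $N$ independent samples of $Z$. For $X$ binomial with parameters $(N,\alpha)$, put
\[
\delta_N:=\alpha^{-1}\E[\alpha-X/N]_+>0 .
\]
This sequence is nonincreasing by Jensen's inequality, and the central limit theorem gives
\begin{equation}\label{eq:deltaN}
N\delta_N^2\to\frac{1-\alpha}{2\pi\alpha}.
\end{equation}
The order of the following bound is known~\cite{VC20,LCDS20}.

\begin{lemma}\longthmtitle{Bias of the empirical CVaR}\label{le:bias}
If $Z$ takes values in $[a,a+D]$, then $0\le\CVaR_\alpha[Z]-\E\,\widehat{\CVaR}{}^N_\alpha[Z]\le\delta_ND$.
\end{lemma}
\begin{proof}
We have $\CVaR_\alpha[Z]=a+\int_a^{a+D}\min\{G(s)/\alpha,1\}\,ds$ with $G(s)=\mathbb P[Z>s]$. The estimator satisfies the same formula with the empirical frequency $\widehat G$. The expected difference of the integrands is $\alpha^{-1}\E[\widehat G-\alpha]_+$ if $G\le\alpha$, and $\alpha^{-1}\E[\alpha-\widehat G]_+$ if $G\ge\alpha$. The first expression increases with $G$ and the second decreases. Both equal $\delta_N$ at $G=\alpha$.
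\end{proof}

\section{Problem statement and motivating example}\label{sec:problem}
Let $C(h,u)\in\real^n$ be a vector of costs depending on a random variable $u$, and let $F_i(h):=\CVaR_\alpha[C_i(h,u)]$. We assume throughout:
\begin{itemize}
\item[(A1)] $F$ is $c_F$-strongly monotone and $L$-Lipschitz on $\real^n$, with $L>c_F>0$.
\item[(A2)] There is $\Delta>0$ such that, for each $h$, the variable $C_i(h,u)$ lies in an interval of length $\Delta_i(h)$, where $\sum_i\Delta_i(h)^2\le\Delta^2$.
\item[(A3)] $\HH$ is compact and $\VI(F,\HH)$ has a KKT point $z^*$.
\end{itemize}
Define
\[
\kappa:=L/c_F,\qquad \theta:=\arccos(1/\kappa),\qquad p:=\theta/\pi\in(0,\tfrac12).
\]
We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that depends \emph{only on} $\kappa$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

Let $\Fhat^{N_k}(h)$ be the componentwise empirical CVaR formed from $N_k\ge N$ fresh samples of $u$. The step-sizes $\gamma^k>0$ satisfy $\sum_k\gamma^k=\infty$ and $\sum_k(\gamma^k)^2<\infty$. The \emph{projected algorithm} of~\cite{VC20} is
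\begin{equation}\label{eq:proj}
h^{k+1}=\Pi_\HH\big(h^k-\gamma^k\Fhat^{N_k}(h^k)\big),
\end{equation}
and the \emph{multiplier-driven algorithm} is
\begin{equation}\label{eq:mult}
h^{k+1}=h^k-\gamma^k\big(\Fhat^{N_k}(h^k)+Dg(h^k)^\top\nu^k\big),\qquad
\nu^{k+1}=\Pi_\KK\big(\nu^k+\gamma^kg(h^k)\big).
\end{equation}
By (A2), $\norm{\Fhat^{N_k}(h)-F(h)}\le\Delta$. By Lemma~\ref{le:bias}, we can write
\begin{equation}\label{eq:split}
\Fhat^{N_k}(h^k)=F(h^k)+b^k+\xi^k,\qquad \norm{b^k}\le B:=\delta_N\Delta,
\end{equation}
where $\{\xi^k\}$ is a bounded martingale difference sequence. A standard argument gives the benchmark for our question.

\begin{proposition}\longthmtitle{Projection and averaging do not amplify the bias}\label{pr:base}
With probability one, the iterates of~\eqref{eq:proj} satisfy $\limsup_k\norm{h^k-h^*}\le B/c_F$. The same bound holds for the averages $\sum_{j\le k}\gamma^jh^j/\sum_{j\le k}\gamma^j$ of the iterates of~\eqref{eq:mult}, whenever $\{z^k\}$ is bounded.
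\end{proposition}
\begin{proof}
For~\eqref{eq:mult}, nonexpansiveness of the projection, \eqref{eq:mono}, and $2Bx\le c_Fx^2+B^2/c_F$ give
\[
\norm{z^{k+1}-z^*}^2\le\norm{z^k-z^*}^2+\gamma^k\big(B^2/c_F-c_F\norm{h^k-h^*}^2\big)+\varepsilon^k .
\]
Here $\varepsilon^k=-2\gamma^k(h^k-h^*)^\top\xi^k+O((\gamma^k)^2)$, so $\sum_k\varepsilon^k$ converges almost surely on bounded runs. Summing and using Jensen's inequality proves the second claim. For~\eqref{eq:proj}, the same inequality holds with $h$ in place of $z$. Then $a_k=\norm{h^k-h^*}^2+\sum_{j\ge k}\varepsilon^j$ satisfies $a_{k+1}\le(1-c_F\gamma^k)a_k+\gamma^k(B^2/c_F+o(1))$, which proves the first claim.
\end{proof}

Our objective is to determine by how much $\limsup_k\norm{h^k-h^*}$ can exceed $B/c_F$ for the iterates of~\eqref{eq:mult} themselves.

\subsubsection*{CVaR-based routing games}
In a routing game, $h$ is a vector of path flows, $C_i$ is the cost of path $i$, and the constraints describe demands and capacities. If~\eqref{eq:mult} is run on the network, with multipliers acting as prices, then users experience the iterates and not their average. The map $F$ need not be a gradient. For instance, the five-path game in~\cite[Section V]{VC20} has $\partial F_1/\partial h_4=20$ and $\partial F_4/\partial h_1=8$. We will see that such asymmetry changes the order of the worst-case error.

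\section{Accuracy of the multiplier-driven algorithm}\label{sec:upper}

\begin{theorem}\longthmtitle{Upper bounds on the amplification}\label{th:upper}
For the algorithm~\eqref{eq:mult}, let $\mathcal E:=\limsup_k\norm{h^k-h^*}$ and $R:=\limsup_k\norm{z^k-z^*}$. The following hold with probability one.
\begin{enumerate}
\item[(i)] If $R<\infty$, then
\[
\mathcal E\lesssim\frac{B}{c_F}\log^{1/2+p}\Big(2+\frac{c_FR}{B}\Big).
\]
\item[(ii)] Let $q$ be affine and let the LICQ hold. Let $A\in\real^{d\times n}$, $d\ge1$, be the matrix of active constraint gradients and $\sigma$ its smallest singular value. There are $R_0$ and $N_0$, depending only on $F,g,\alpha,\Delta$, such that $R\le R_0$ for every $N$ and, for $N\ge N_0$,
\[
\mathcal E\lesssim\frac{B}{c_F}\log^{1/2+p}\Big(2+\frac{L}{\sigma}\Big).
\]
\item[(iii)] If strict complementarity also holds in (ii), then $N_0$ can be chosen so that $\mathcal E\lesssim d^{1/2+p}B/c_F$ for $N\ge N_0$.
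\end{enumerate}
\end{theorem}

The proof has three parts. We first show that limiting trajectories move a distance of order at most $\sqrt{1+\tau}$ in time $\tau$. Using this, we join each limit point to a neighborhood of $h^*$ by a curve of resolvents that satisfies a one-sided integral inequality. Finally, a Fourier argument bounds the diameter of any such curve and produces the exponent.

\subsection{The limiting dynamics}
By a \emph{complete trajectory} we mean a bounded Lipschitz map $z=(h,\nu):\real\to\real^n\times\KK$ that satisfies, for almost all $t$,
\begin{equation}\label{eq:ode}
\dot h=-F(h)-Dg(h)^\top\nu-b(t),\qquad \dot\nu\in g(h)-\NC(\nu),\qquad\norm{b(t)}\le B .
\end{equation}
The next lemma is an instance of the ODE method~\cite{KY03}.

\begin{lemma}\longthmtitle{Limit points lie on complete trajectories}\label{le:limit}
Almost surely on the event that $\{z^k\}$ is bounded, every limit point of $\{z^k\}$ equals $z(0)$ for a complete trajectory all of whose values are limit points. If $b^k$ is a fixed continuous function of $h^k$, then $b(t)$ is the same function of $h(t)$.
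\end{lemma}
\begin{proof}
The martingale $\sum_k\gamma^k\xi^k$ converges almost surely. Interpolate the iterates linearly at the times $t_k=\sum_{j<k}\gamma^j$. On a bounded run the interpolation is Lipschitz. If $z^{k_j}$ converges, the Arzel\`a-Ascoli theorem shows that a subsequence of the shifts by $t_{k_j}$ converges locally uniformly on $\real$. The values of the limit $z(\cdot)$ are limit points of $\{z^k\}$. Sum~\eqref{eq:mult}, use~\eqref{eq:split} and nonexpansiveness of $\Pi_\KK$, and pass to the limit. For $s<t$ and $\tilde\nu\in\KK$, this gives
\begin{gather*}
\Big\|h(t)-h(s)+\int_s^t\big(F(h)+Dg(h)^\top\nu\big)\Big\|\le B(t-s),\\
\norm{\nu(t)-\tilde\nu}^2-\norm{\nu(s)-\tilde\nu}^2\le2\int_s^t(\nu-\tilde\nu)^\top g(h).
\end{gather*}
These inequalities imply~\eqref{eq:ode} wherever $z$ is differentiable. A continuous bias passes to the limit in the same way as $F$.
\end{proof}

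For the rest of this section we normalize $c_F=B=1$, unless we refer to the original units. This is done by measuring $z$ in units of $B/c_F$, time in units of $1/c_F$, and the values of $F$ and $g$ in units of $B$. The form of~\eqref{eq:ode} and the ratios $\kappa$ and $L/\sigma$ are unchanged.

\begin{lemma}\longthmtitle{Square-root bound on displacements}\label{le:holder}
Every complete trajectory satisfies $\norm{z(r)-z(s)}^2\lesssim1+|r-s|$ for all $r,s\in\real$.
\end{lemma}
\begin{proof}
Let $M$ be the larger of $1$ and $\sup_{r,s}\norm{z(r)-z(s)}^2/(1+|r-s|)$. It is finite because $z$ is bounded. We derive an inequality for $M$ that forces $M\lesssim1$.

Fix $\tau>0$ and $\Lambda\ge1$. Put $W=\Lambda(1+\tau)$ and $m(s)=1/(\pi W\cosh(s/W))$. This is an even probability density with
\[
|m'|\le m/W,\qquad |m''|\le m/W^2,\qquad \textstyle\int|s|\,m\le2W,\qquad m(s-\eta)\le e\,m(s)\ \text{ for }|\eta|\le W.
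\]
Implicit constants below do not depend on $\tau$ or $\Lambda$. Write $\nabla_\eta f(s)=f(s+\eta)-f(s)$.

\emph{Step 1: primal increments.} By~\eqref{eq:mono} and~\eqref{eq:ode}, for every $\eta\in\real$,
\begin{equation}\label{eq:incr}
\tfrac{d}{ds}\norm{\nabla_\eta z}^2\le-2\norm{\nabla_\eta h}^2+4\norm{\nabla_\eta h}\le4-\norm{\nabla_\eta h}^2 .
\end{equation}
Multiplying by $m$ and integrating by parts gives
\begin{equation}\label{eq:Y}
\int\norm{\nabla_\eta h}^2m\le Y:=4+M/\Lambda\qquad(0\le\eta\le\tau).
\end{equation}
Now multiply~\eqref{eq:incr} by $m(s)m(s+\eta)$, integrate by parts in $s$, and integrate over $\eta\in\real$. We obtain
\begin{equation}\label{eq:var}
\iint\norm{h(r)-h(s)}^2m(r)m(s)\le4+\frac{2M}{W}\iint(1+|r-s|)\,m(r)m(s)\lesssim M .
\end{equation}
Let $\bar h=\int hm$ and $\varepsilon(s)=F(h(s))-F(\bar h)+b(s)$. By~\eqref{eq:var} and (A1), $\int\norm{\varepsilon}^2m\lesssim M$.

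\emph{Step 2: an inequality in two time variables.} Define
\[
U(r,s)=\tfrac12\norm{\nu(r)-\nu(s)}^2,\qquad X(r,s)=\tfrac12\norm{h(r)-h(s)}^2,\qquad \varphi=\nu^\top g(h)+F(\bar h)^\top h .
\]
The multiplier dynamics give $\partial_rU\le(\nu(r)-\nu(s))^\top g(h(r))$. By convexity,
\[
\nu(s)^\top g(h(r))\ge\nu(s)^\top g(h(s))+\nu(s)^\top Dg(h(s))\,(h(r)-h(s)).
\]
The primal dynamics give $-Dg(h)^\top\nu=\dot h+\varepsilon+F(\bar h)$. Combining these three facts, almost everywhere,
\begin{equation}\label{eq:two}
\partial_rU+\partial_sX\le\varphi(r)-\varphi(s)+\varepsilon(s)^\top(h(r)-h(s)).
\end{equation}

\emph{Step 3: increments of $\varphi$.} For $0\le\eta\le\tau$, let $m_1=m(\cdot-\eta)$ and $m_2=m_1-Wm_1'$. Both are probability densities with $m_i\lesssim m$ and $|m_i'|\lesssim m/W$. Integrate~\eqref{eq:two} against $m_1(r)m_2(s)$ and move the derivatives onto the weights. Using $U+X\le M(1+|r-s|)$, Step~1, and the Cauchy-Schwarz inequality, we find $\int\varphi\,(m_2-m_1)\lesssim M$. The left-hand side equals $W\frac{d}{d\eta}\int\varphi(s+\eta)m(s)\,ds$. Therefore
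\begin{equation}\label{eq:phi}
\int(\nabla_\eta\varphi)\,m\lesssim M\eta/W\le M/\Lambda\qquad(0\le\eta\le\tau).
\end{equation}

\emph{Step 4: conclusion.} Multiply~\eqref{eq:two} by $m(s)$ and integrate over $\{s<r<s+\tau\}$. The first term gives $\frac12\int\norm{\nabla_\tau\nu}^2m$. By~\eqref{eq:Y} and integration by parts in $s$, the second is at least $-Y/2-\tau Y/(2W)\ge-Y$. By~\eqref{eq:Y} and~\eqref{eq:phi}, the right-hand side is $\lesssim\tau(M/\Lambda+\sqrt{MY})$. Since $M/\Lambda\le Y\le5M$, we conclude that
\[
\int\norm{\nabla_\tau z}^2m\lesssim(1+\tau)\sqrt{MY}.
\]
For $s<0$, \eqref{eq:incr} gives $\norm{\nabla_\tau z(0)}^2\le\norm{\nabla_\tau z(s)}^2+4|s|$. Averaging over $s<0$ with density $2m$ yields
\[
\norm{z(\tau)-z(0)}^2\lesssim(1+\tau)\big(\sqrt{MY}+\Lambda\big).
\]
This holds for all $\tau$ and all time shifts of $z$. Hence $M\le K(\sqrt M+M/\sqrt\Lambda+\Lambda)$ for some $K\ge1$ depending only on $\kappa$. Taking $\Lambda=4K^2$ shows that $M\lesssim1$.
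\end{proof}

\subsection{The resolvent curve}
Fix a complete trajectory. For $r\ge0$, define $\zeta(r)=(x(r),y(r))$ and $v(r)=(v_1(r),v_2(r))$ by
\[
\zeta(r)+e^rv(r)=z(0),\qquad v(r)\in T(\zeta(r)).
\]
Put $w=F\circ x$ and, for $0\le s\le t$,
\begin{equation}\label{eq:Q}
Q(s,t):=\int_s^t(w(r)-w(s))^\top x'(r)\,dr=\iint_{s<\tilde r<r<t}x'(r)^\top w'(\tilde r)\,d\tilde r\,dr .
\end{equation}

\begin{lemma}\longthmtitle{Properties of the resolvent curve}\label{le:res}
The maps $\zeta$ and $v$ are locally Lipschitz, and
\begin{equation}\label{eq:res}
\norm{\zeta-z(0)},\ \norm{\zeta'}\lesssim e^{r/2},\qquad \norm{v},\ \norm{v'}\lesssim e^{-r/2},\qquad\norm{x'}\lesssim1 .
\end{equation}
Moreover, $Q(s,t)\lesssim t-s$.
\end{lemma}
\begin{proof}
We begin with the classical comparison of a resolvent with a trajectory, cf.~\cite{Bre73}. Fix $r$ and let $\tau=e^r$, $a=\norm{z(0)-\zeta(r)}$, and $D=\max_{0\le t\le\tau}\norm{z(t)-z(0)}$. By Lemma~\ref{le:holder}, $D\lesssim\sqrt\tau$. By~\eqref{eq:mono},
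\[
\tfrac{d}{dt}\tfrac12\norm{z(t)-\zeta(r)}^2\le\tfrac14-v(r)^\top(z(t)-\zeta(r)).
\]
Integration over $[0,\tau]$ gives $-aD\le\tau/4-a^2+aD$. Thus $a\lesssim\sqrt\tau$ and $\norm{v(r)}=a/\tau\lesssim e^{-r/2}$.

Next, $\zeta(r)-\zeta(s)+e^r(v(r)-v(s))=(e^s-e^r)v(s)$. Taking squared norms and using~\eqref{eq:mono},
\[
\norm{\zeta(r)-\zeta(s)}^2+e^{2r}\norm{v(r)-v(s)}^2+2e^r\norm{x(r)-x(s)}^2\le(e^s-e^r)^2\norm{v(s)}^2 .
\]
This proves the Lipschitz property and the rest of~\eqref{eq:res}.

To bound $Q$, write $G=Dg(x)^\top y$ and $\psi=y^\top g(x)$. Then $w=v_1-G$, and $\mathsf n:=g(x)+v_2$ belongs to $\NC(y)$. The function $s\mapsto\mathsf n(r)^\top y(s)$ is maximal at $s=r$, so $\mathsf n^\top y'=0$ almost everywhere. Hence $G^\top x'=\psi'+v_2^\top y'$. By convexity, $G(s)^\top(x(t)-x(s))\le y(s)^\top g(x(t))-\psi(s)$. Substituting in~\eqref{eq:Q},
\[
Q(s,t)\le\int_s^t\Big((v_1(r)-v_1(s))^\top x'(r)-v_2(r)^\top y'(r)\Big)dr+(y(s)-y(t))^\top\big(\mathsf n(t)-v_2(t)\big).
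\]
The integrand is $\lesssim1$ by~\eqref{eq:res}. Also $(y(s)-y(t))^\top\mathsf n(t)\le0$ and $\norm{y(s)-y(t)}\,\norm{v_2(t)}\lesssim t-s$.
\end{proof}

\subsection{An inequality for curves}

\begin{lemma}\longthmtitle{Diameter bound}\label{le:curve}
Let $x:[0,\ell]\to\real^n$ be any Lipschitz curve, let $w=F\circ x$, and define $Q$ by~\eqref{eq:Q}. If $\norm{x'}\lesssim1$ and $Q(s,t)\lesssim t-s$ for all $s\le t$, then the diameter $D$ of the curve satisfies $D\lesssim\ell^{1/2+p}$.
\end{lemma}
\begin{proof}
Passing to a subinterval, we may assume $D=\norm{x(\ell)-x(0)}>0$. Extend $x$ and $w$ to $\real$ by constants, and let $f_1=x'$ and $f_2=w'/\kappa$. For bounded, compactly supported $f,\tilde f:\real\to\real^n$, define
\[
I(f,\tilde f)=\iint_{\tilde r<r}\frac{f(r)^\top\tilde f(\tilde r)}{(r-\tilde r)^{2p}}\,d\tilde r\,dr,\qquad
\langle f,\tilde f\rangle_*=\int_0^\infty\omega^{2p-1}\,\mathcal Ff(\omega)^\top\overline{\mathcal F\tilde f(\omega)}\,d\omega,
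\]
where $\mathcal Ff(\omega)=\int f(r)e^{-\ii\omega r}dr$. Both integrals converge absolutely because $0<2p<1$. For $\epsilon>0$,
\[
\int_0^\infty a^{-2p}e^{-(\epsilon-\ii\omega)a}\,da=\Gamma(1-2p)(\epsilon-\ii\omega)^{2p-1}.
\]
Plancherel's theorem and dominated convergence as $\epsilon\to0$ therefore give the classical formula
\begin{equation}\label{eq:fourier}
I(f,\tilde f)=\frac{\Gamma(1-2p)}{\pi}\Big(\sin\theta\,\Rea\langle f,\tilde f\rangle_*-\cos\theta\,\Ima\langle f,\tilde f\rangle_*\Big).
\end{equation}
We also use the identity
\begin{equation}\label{eq:kernel}
(r-\tilde r)^{-2p}=2p(1+2p)\iint_{s<\tilde r,\ t>r}(t-s)^{-2-2p}\,ds\,dt\qquad(\tilde r<r).
\end{equation}

Apply~\eqref{eq:fourier} and~\eqref{eq:kernel} to $I(f,\tilde f)+I(\tilde f,f)$. This shows that $\Rea\langle f,\tilde f\rangle_*$ is a fixed positive multiple of
\[
\iint_{s<t}\Big(\int_s^tf\Big)^{\!\top}\Big(\int_s^t\tilde f\Big)(t-s)^{-2-2p}\,ds\,dt .
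\]
Assumption (A1), applied to each pair $x(s),x(t)$, now yields
\begin{equation}\label{eq:sector}
\norm{f_2}_*\le\norm{f_1}_*,\qquad\Rea\langle f_1,f_2\rangle_*\ge\cos\theta\,\norm{f_1}_*^2 .
\end{equation}

Let $a(s,t)$ be the length of $[s,t]\cap[0,\ell]$. For the extended curve, the two hypotheses give
\[
Q(s,t)\lesssim\min\{a(s,t),a(s,t)^2\}\le a(s,t)\min\{1,t-s\}.
\]
Since $\int a(s,s+\eta)\,ds=\ell\eta$, identity~\eqref{eq:kernel} implies
\[
I(f_1,f_2)=2p(1+2p)\iint_{s<t}\frac{Q(s,t)}{(t-s)^{2+2p}}\,ds\,dt\lesssim\ell\int_0^\infty\frac{\min\{1,\eta\}}{\eta^{1+2p}}\,d\eta\lesssim\ell .
\]
With~\eqref{eq:fourier} and~\eqref{eq:sector}, this gives $\Ima\langle f_1,f_2\rangle_*\ge\sin\theta\,\norm{f_1}_*^2-K\ell$, where $K$ depends only on $\kappa$. The terms in $\norm{f_1}_*^2$ then cancel in the following estimate:
\begin{equation}\label{eq:defect}
\norm{f_1-e^{\ii\theta}f_2}_*^2\le2\norm{f_1}_*^2-2\cos\theta\,\Rea\langle f_1,f_2\rangle_*-2\sin\theta\,\Ima\langle f_1,f_2\rangle_*\le2K\ell .
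\end{equation}

It remains to bound the left-hand side from below. The vectors $\mathcal Ff_1(0)=x(\ell)-x(0)$ and $\mathcal Ff_2(0)$ are real, so $\norm{\mathcal Ff_1(0)-e^{\ii\theta}\mathcal Ff_2(0)}\ge D\sin\theta$. The curves $x$ and $w/\kappa$ have diameter at most $D$. Integration by parts thus gives $\norm{\mathcal Ff_i(\omega)-\mathcal Ff_i(0)}\le\omega\ell D$ for $i=1,2$. Consequently,
\[
\norm{\mathcal Ff_1(\omega)-e^{\ii\theta}\mathcal Ff_2(\omega)}\ge\tfrac12D\sin\theta\qquad\text{for }0\le\omega\le\frac{\sin\theta}{4\ell}.
\]
Keeping only these frequencies in~\eqref{eq:defect}, we obtain $D^2\ell^{-2p}\lesssim\ell$.
\end{proof}

\subsection{Proof of the upper bounds}
\begin{proof}[Proof of Theorem~\ref{th:upper}]
(i) Let $z(0)$ be a limit point, with the complete trajectory given by Lemma~\ref{le:limit}. By~\eqref{eq:mono}, $v^\top(\zeta-z^*)\ge\norm{x-h^*}^2$. Hence, for all $r\ge0$,
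\begin{equation}\label{eq:end}
\norm{\zeta(r)-z^*}\le\norm{z(0)-z^*}\le R,\qquad\norm{x(r)-h^*}^2\le\norm{v(r)}\,\norm{\zeta(r)-z^*}\lesssim e^{-r/2}R .
\end{equation}
For $\ell=2\log(2+R)$, this gives $\norm{x(\ell)-h^*}\lesssim1$. Lemmas~\ref{le:res} and~\ref{le:curve} give $\norm{h(0)-x(0)}\lesssim1$ and $\norm{x(0)-x(\ell)}\lesssim\ell^{1/2+p}$. Adding the three bounds proves (i).

(ii) We first bound $R$, working in the original units. In this paragraph, $K$ denotes constants that depend on $F,g,\Delta$. By the LICQ, the matrix $E=Dl$ has a right inverse $E^\dagger$, and there is $h^\circ$ with $l(h^\circ)=0$ and $q(h^\circ)<0$. For a small $\eta>0$, the point
\[
h^\circ(\mu)=h^\circ-\eta E^\dagger\mu/\sqrt{1+\norm{\mu}^2}
\]
satisfies $q(h^\circ(\mu))\le-\eta$ componentwise for all $\mu$. It follows that $\nu^\top g(h^\circ(\mu))\le\eta-\eta\norm{\nu}$. Let $a^k=h^k-h^\circ(\mu^k)$ and $V_k=1+\norm{a^k}^2+\norm{\nu^k}^2$. Since $g$ is affine and $h^\circ(\cdot)$ is $\eta\norm{E^\dagger}$-Lipschitz,
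\[
V_{k+1}\le\big(1+K(\gamma^k)^2\big)V_k+2\gamma^k\Big(-(a^k)^\top\Fhat^{N_k}(h^k)+(\nu^k)^\top g(h^\circ(\mu^k))+\eta\norm{E^\dagger}\norm{a^k}\norm{l(h^k)}\Big).
\]
Here $(a^k)^\top\Fhat^{N_k}(h^k)\ge c_F\norm{a^k}^2-K\norm{a^k}$ and $\norm{l(h^k)}\le\norm{E}\norm{a^k}+\eta$. If also $\eta\norm{E^\dagger}\norm{E}\le c_F/2$, we get
\[
V_{k+1}\le\big(1+K(\gamma^k)^2\big)V_k+\gamma^k\big(K-\sqrt{V_k}/K\big).
\]
Thus $V_k\prod_{j\ge k}(1+K(\gamma^j)^2)$ never increases by more than $O(\gamma^k)$, and it decreases by at least $K\gamma^k$ when $V_k\ge4K^4$. Therefore $\limsup_kV_k\le4K^4$, which gives $R_0$.

In the original units, \eqref{eq:res} and~\eqref{eq:end} now give $\norm{v}\lesssim B$ and $\norm{x-h^*}^2\lesssim BR_0/c_F$ along the whole resolvent curve. As $B\to0$ when $N\to\infty$, there is $N_0$ such that $N\ge N_0$ implies $\mathsf n_j=g_j(x)+v_{2,j}<0$ for every inactive constraint $j$. For these constraints $y_j=0$, and we drop them from $y$ and $\nu^*$.

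Return to normalized units and let $\chi=1+L/\sigma$. From $v_1=F(x)-F(h^*)+A^\top(y-\nu^*)$, we get
\[
\norm{\zeta-z^*}\le\chi\big(\norm{x-h^*}+\norm{v}\big).
\]
Together with $\norm{x-h^*}^2\le\norm{v}\norm{\zeta-z^*}$, this implies $\norm{x-h^*}\le2\chi\norm{v}$ and $\norm{\zeta-z^*}\le3\chi^2\norm{v}$. Taking $r=0$ shows that $\norm{z(0)-z^*}\lesssim\chi^2$ for every limit point. So $R\lesssim\chi^2$, and (ii) follows from (i).

(iii) In the original units we now have $\norm{\zeta-z^*}\lesssim\chi^2B/c_F$. After increasing $N_0$, the multipliers of all active inequalities are thus positive along the resolvent curve. The active components of $v_2$ then equal $-A(x-h^*)$. In normalized units, \eqref{eq:res} and $w=v_1-A^\top y$ give
\[
\norm{x'}\lesssim1,\qquad\norm{Ax'}\lesssim e^{-r/2},\qquad\norm{A^\top y'}\lesssim1,\qquad\norm{y'}\lesssim e^{r/2}.
\]
Write the singular values of $A$ as $e^{-r_i/2}$, $1\le i\le d$, and set $r_0=0$. Let $\xi_i$ and $\eta_i$ be the coordinates of $x'$ and $A^\top y'$ along the right singular vectors. The four bounds imply
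\[
\sum_i\xi_i(r)^2e^{[r-r_i]_+}\lesssim1,\qquad\sum_i\eta_i(s)^2e^{[r_i-s]_+}\lesssim1 .
\]
For $s\le r$ we have $[r-r_i]_++[r_i-s]_+\ge\max\{r-s,|r-r_i|\}$. With $\rho(r)=\max_{0\le i\le d}e^{-|r-r_i|/8}$, the Cauchy-Schwarz inequality therefore gives
\[
|x'(r)^\top w'(s)|\lesssim\norm{x'(r)}\,e^{-s/2}+\rho(r)^2e^{-(r-s)/4}\qquad(s\le r).
\]
Taking $s=r$ and using $\norm{x'}^2\le x'^\top w'$, we find $\norm{x'}\lesssim\rho$. Then~\eqref{eq:Q} gives $Q(s,t)\lesssim\int_s^t\rho$. Reparametrize the curve by $\int_0^r\rho$, which leaves $Q$ unchanged. The new curve satisfies the hypotheses of Lemma~\ref{le:curve} on an interval of length at most $16(d+1)$. Hence $\norm{x(0)-x(\ell)}\lesssim d^{1/2+p}$, and we conclude as in (i).
\end{proof}

\begin{remark}\longthmtitle{Gradient maps}\label{re:grad}
If $F=\nabla f$, then
\[
Q(s,t)=f(x(t))-f(x(s))-\nabla f(x(s))^\top(x(t)-x(s))\ge\tfrac12\norm{x(t)-x(s)}^2 .
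\]
Lemma~\ref{le:res} then gives (i) and (ii) with exponent $\frac12$ for every $\kappa$. The additional exponent $\theta/\pi$, which we show next to be necessary, thus separates VIs from optimization problems. \hfill$\bullet$
\end{remark}

\section{A worst-case example}\label{sec:lower}

\begin{theorem}\longthmtitle{Matching lower bound}\label{th:lower}
Fix $\alpha\in(0,1)$, $L>c_F>0$, $\Delta>0$, and an integer $J\ge1$. There are a linear map $F$ and affine constraints satisfying (A1), (A3), the LICQ, and strict complementarity, with $d=2J$ and $\sigma=2^{-J/2}c_F$, that have the following property. For every $N$, there are costs $C(h,u)$ and an initial point such that:
\begin{itemize}
\item the costs are Lipschitz in $h$, depend on one Bernoulli variable $u$, satisfy (A2), and have CVaR map $F$;
\item for $N_k\equiv N$ and all admissible step-sizes with $\gamma^k<1/c_F$, the iterates of~\eqref{eq:mult} satisfy, with probability one,
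\[
\limsup_{k\to\infty}\norm{h^k-h^*}\gtrsim\frac{B}{c_F}\,J^{1/2+p}.
\]
\end{itemize}
\end{theorem}

Here $J\asymp d\asymp\log(2+L/\sigma)$. Since $F$ and the constraints do not depend on $N$, the result applies in particular for $N\ge N_0$. Hence parts (ii) and (iii) of Theorem~\ref{th:upper} are sharp, and so is the exponent in (i), from which (ii) was derived.

By rescaling, we may take $c_F=\Delta=1$. Define the $J\times J$ matrices
\[
P_{jk}=\frac{\kappa\sin\theta}{\theta+\pi(k-j)},\qquad A_0=\operatorname{diag}\big(2^{-1/2},2^{-2/2},\dots,2^{-J/2}\big).
\]
Direct integration shows that $P_{jk}=\frac{\kappa}{2\pi}\int_0^{2\pi}e^{\ii p(\omega-\pi)}e^{\ii(k-j)\omega}d\omega$. The symbol $e^{\ii p(\omega-\pi)}$ has modulus one and real part at least $\cos\theta$. By Parseval's identity, $\norm{P}\le\kappa$ and $x^\top Px\ge\norm{x}^2$.

\begin{lemma}\longthmtitle{Triangular factorization of $P$}\label{le:tri}
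There are $\phi_1,\dots,\phi_J\in\real^J$ such that $\phi_j$ is supported on $\{j,\dots,J\}$, $P\phi_j$ is supported on $\{1,\dots,j\}$, $\norm{\phi_j}\lesssim1$, and $\norm{\sum_j\phi_j}\gtrsim J^{1/2+p}$.
\end{lemma}
\begin{proof}
Fix $j$ and let $k=J-j$. Computing residues gives the partial fraction expansion
\[
\frac{\prod_{i=1}^k(i-s)}{\prod_{i=0}^k(p+i-s)}=\sum_{i=0}^k\frac{a_i}{p+i-s},\qquad a_i=\frac{(p)_i}{i!}\,\frac{(1-p)_{k-i}}{(k-i)!}>0 .
\]
Set $(\phi_j)_{j+i}=(k+1)^pa_i$ for $0\le i\le k$, and let the other entries be zero. Then $(P\phi_j)_{j+s}$ is a multiple of the displayed function, so it vanishes for $s=1,\dots,k$. By Stirling's formula,
\[
(\phi_j)_{j+i}\asymp(i+1)^{p-1}\Big(\frac{k+1}{k-i+1}\Big)^p .
\]
As $p<\frac12$, the indices $i\le k/2$ contribute $\lesssim\sum_i(i+1)^{2p-2}\lesssim1$ to $\norm{\phi_j}^2$. The others contribute $\lesssim(k+1)^{4p-2}\sum_{i=1}^{k+1}i^{-2p}\lesssim(k+1)^{2p-1}\le1$. Finally, the $m$-th entry of $\sum_j\phi_j$ is $\gtrsim\sum_{i=1}^mi^{p-1}\ge m^p$, which gives the last claim.
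\end{proof}

We now switch on the vectors $\phi_J,\dots,\phi_1$ in turn, each at the time scale of the corresponding multiplier.

\begin{lemma}\longthmtitle{A periodic burst}\label{le:burst}
There are smooth maps $\bar x,\bar\mu,f:\real\to\real^J$ of period $2^{J+2}$ with
\begin{equation}\label{eq:lin}
\dot{\bar x}=-P\bar x-A_0\bar\mu+f,\qquad\dot{\bar\mu}=A_0\bar x,
\end{equation}
such that $\norm{f(t)}\le\frac12$ for all $t$ and $\norm{\bar x(0)}\gtrsim J^{1/2+p}$.
\end{lemma}
\begin{proof}
Fix a smooth $S:\real\to[0,1]$ that equals one on $[-1,1]$ and has support in $(-2,2)$. Let $S_j(t)=S(2^{-j}t)$ and
\[
\bar\mu=\sum_{j=1}^JS_j\,(tA_0-A_0^{-1}P)\phi_j,\qquad
\bar x=\sum_{j=1}^J\Big((S_j+tS_j')\phi_j-S_j'A_0^{-2}P\phi_j\Big).
\]
Then $\bar x(0)=\sum_j\phi_j$, and~\eqref{eq:lin} holds with
\[
f=\sum_jtS_jA_0^2\phi_j+\sum_j\Big((2S_j'+tS_j'')\phi_j+tS_j'P\phi_j-(S_j''I+S_j'P)A_0^{-2}P\phi_j\Big).
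\]
The support properties in Lemma~\ref{le:tri} give $\norm{A_0^2\phi_j}\lesssim2^{-j}$ and $\norm{A_0^{-2}P\phi_j}\lesssim2^j$. The first sum thus has norm $\lesssim\sum_{j:\,2^{j+1}\ge|t|}|t|2^{-j}\le4$. The $j$-th term of the second sum has norm $\lesssim1$ and vanishes unless $2^j<|t|<2^{j+1}$. Hence $\norm{f}\lesssim1$. Multiply the three maps by a constant so that $\norm{f}\le\frac12$, and extend them periodically from $[-2^{J+1},2^{J+1}]$.
\end{proof}

It remains to realize $f$ as the bias of the empirical CVaR. This bias is nonpositive in every coordinate and depends on the state rather than on time. We handle the sign by taking the difference of two copies of the system. We handle time by adding coordinates in which the bias itself drives a clock.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $h=(x^+,w^+,x^-,w^-)$ with $x^\pm\in\real^J$ and $w^\pm\in\real^2\cong\mathbb C$. Define
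\[
F(h)=(Px^+,w^+,Px^-,w^-),\qquad\HH=\{h\mid A_0x^\pm=0,\ w^\pm\in[-1,1]^2\}.
\]
Then $z^*=0$ and only the $2J$ equalities are active, so $F$ and $\HH$ have the stated properties.

Write $\delta=\delta_N$, $\Omega=2\pi/2^{J+2}<1$, $w=w^+-w^-$, and $\varpi(w)=w/\max\{|w|,\delta/4\}$. Let
\[
\Psi(w)=\Big(|\varpi(w)|\,f\big(\Omega^{-1}\arg w\big),\ \tfrac12(1+\ii\Omega)\varpi(w)\Big)\in\real^{J+2},\qquad\Psi(0)=0 .
\]
This map is Lipschitz and $\norm{\Psi}\le1$. Let $u$ be Bernoulli with $\mathbb P[u=1]=\alpha$, and set
\[
C(h,u)=F(h)-(1-u)\big([\Psi(w)]_+,\,[-\Psi(w)]_+\big).
\]
Assumption (A2) holds with $\Delta=1$. The CVaR commutes with translations and with multiplication by nonnegative numbers, and $\CVaR_\alpha[u]=1$. So the CVaR map of $C$ is $F$, and
\[
\Fhat^N(h^k)=F(h^k)-Y^k\big([\Psi(w^k)]_+,\,[-\Psi(w^k)]_+\big),
\]
where the $Y^k=1-\widehat{\CVaR}{}^N_\alpha[u]\in[0,1]$ are independent with mean $\delta$.

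Start from $x^\pm=0$, $\nu=0$, and any $w^+\ne w^-$ in $[-1,1]^2$. Since $\gamma^k<1$, the iterates $w^\pm$ stay in this square, and the inequality multipliers stay zero. All iterates are bounded by Theorem~\ref{th:upper}(ii). The clock obeys
\[
w^{k+1}=w^k+\gamma^k\big(-w^k+\tfrac12Y^k(1+\ii\Omega)\varpi(w^k)\big).
\]
Taking the real part of $w^{k+1}/w^k$ gives
\[
|w^{k+1}|\ge|w^k|(1+\gamma^kG^k)>0,\qquad G^k=-1+\frac{Y^k}{2\max\{|w^k|,\delta/4\}} .
\]
The variables $G^k$ are bounded. Their conditional means $\bar G^k$ are at least $-1$, and equal $1$ when $|w^k|\le\delta/4$. By martingale convergence,
\[
\log|w^{k+1}|\ge\log|w^k|+\gamma^k\bar G^k+\varepsilon^k,
\]
where $\sum_k\varepsilon^k$ converges almost surely. Thus every excursion of $\log|w^k|$ below $\log(\delta/4)$ ends, and the depths of these excursions tend to zero. Hence $\liminf_k|w^k|\ge\delta/4$.

Take a complete trajectory given by Lemma~\ref{le:limit}. Along it $|w|\ge\delta/4$, so $\dot w=-w+\frac\delta2(1+\ii\Omega)w/|w|$. In particular $\frac{d}{dt}|w|=\delta/2-|w|$. Boundedness on $\real$ forces $|w|\equiv\delta/2$, and then $\arg w(t)=\Omega(t+t_0)$ for some $t_0$.

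The differences $x=x^+-x^-$ and $\mu=\mu^+-\mu^-$ therefore solve~\eqref{eq:lin} with input $\delta f(t+t_0)$. This linear system is Hurwitz. Indeed, an eigenvalue with unit eigenvector $(x,\mu)$ has real part at most $-\norm{x}^2$, and $x=0$ would force $A_0\mu=0$. So the system has only one solution that is bounded on $\real$, and $x(t)=\delta\bar x(t+t_0)$. Since $h(-t_0)$ is a limit point of $\{h^k\}$, we conclude that $\limsup_k\norm{h^k}\ge\delta\norm{\bar x(0)}/\sqrt2\gtrsim\delta J^{1/2+p}$.
\end{proof}

We can now translate the two theorems into a sample requirement.

\begin{corollary}\longthmtitle{Sharp sample size}
Fix $F$ and constraints as in Theorem~\ref{th:upper}(ii). Let $N(\epsilon)$ be the least $N$ such that $N_k\ge N$ for all $k$ guarantees $\mathcal E\le\epsilon$ almost surely, for all initial points, all admissible step-sizes, and all costs that satisfy (A2) and have CVaR map $F$. For all small $\epsilon$,
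\[
N(\epsilon)\lesssim\frac{(1-\alpha)\Delta^2}{\alpha\,c_F^2\,\epsilon^2}\,\log^{1+2\theta/\pi}\Big(2+\frac L\sigma\Big).
\]
For the maps and constraints of Theorem~\ref{th:lower}, the reverse inequality holds as well.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:upper}(ii) and~\ref{th:lower} with $B=\delta_N\Delta$ and~\eqref{eq:deltaN}.
\end{proof}

By Proposition~\ref{pr:base}, the logarithmic factor is absent for the projected algorithm and for the averaged iterates.

\begin{remark}\longthmtitle{Comparison with the earlier error bound}
The second statement of~\cite[Corollary IV.8]{VC20} amounts to $\mathcal E^2\le h_+B/c_F$, where $h_+$ is the largest distance between an iterate and a point of $\HH$. Our example shows that this does not hold in general. Each pair $(x^\pm,\mu^\pm)$ follows the Euler scheme for the Hurwitz system~\eqref{eq:lin}, starting from rest, with an input of norm at most one. The exact response to this input, extended by zero to negative times, is a complete trajectory with $B=1$. The proof of Theorem~\ref{th:upper}(iii), which needs no smallness of $B$ when there are no inequalities, bounds its $x$-component by a multiple of $J^{1/2+p}$. As the system is Hurwitz, the Euler error tends to zero uniformly in time as $\sup_k\gamma^k\to0$. For small steps we thus have $h_+\lesssim J^{1/2+p}$, while $\mathcal E^2\gtrsim\delta_N^2J^{1+2p}$. For fixed $N$ and large $J$, this exceeds $h_+\delta_N$. The qualitative conclusion of~\cite{VC20}, that $\mathcal E\to0$ as $N\to\infty$, is not affected. \hfill$\bullet$
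\end{remark}

\section{Conclusions}\label{sec:concl}
We have determined the accuracy lost by replacing projections with multipliers in stochastic approximation for CVaR-based VIs. In the worst case, the bias is amplified by a factor of order $\log^{1/2+\theta/\pi}(2+L/\sigma)$, and averaging removes this factor. The upper bounds use the CVaR only through~\eqref{eq:split}, so they apply to any estimator with bounded error and bias at most $B$.

We have not tracked how the constants depend on $L/c_F$. We also leave open whether Theorem~\ref{th:upper}(iii) holds for VIs without strict complementarity.

\end{document}
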